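\documentclass{article}
\usepackage{times,fullpage,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\bbE{\mathbb{E}}
\def\bbR{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title{A Short Proof of the Excess Risk Bound for Active Model Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit SMD-AMA, Ganti's algorithm for actively learning a convex aggregate of $M$ classifiers from a stream of $T$ points. We prove its $O\bigl(\sqrt{\log(M)/T^{1-\mu}}\bigr)$ excess risk bound using one non-increasing quantity and calculus in one variable. The constant in the original statement needs a correction: the original proof gives $3/2$ times that constant, and we show that the stated inequality is false for some convex losses. Our proof covers every convex loss, with $1+2^{-(3+\mu)/2}<1.36$ in place of $3/2$, and this factor is optimal at $\mu=0$. For the squared and exponential losses we also prove the inequality with its original constant.
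\end{abstract}

\section{Introduction}
\label{sec:intro}
When labels are expensive, a learner would like to pay for only some of them. In stream based active learning, points arrive one at a time, and the learner decides on the spot whether to ask for each label. \citet{ganti2015} studied convex aggregation in this setting.

The data have an unknown distribution $P$ on $\mathcal X\times\{-1,+1\}$. We are given $M\geq2$ classifiers, collected in a vector $b(x)\in\{-1,+1\}^M$, and a convex loss $L:\bbR\to\bbR_+$ with a subderivative satisfying $|L'|\leq L_\phi$ on $[-1,1]$. The aim is to find a point of the probability simplex $\Delta_M$ that nearly minimizes the risk
\[
R(\theta)=\bbE L(y\la\theta,b(x)\ra).
\]
For fully labeled streams, \citet{juditsky2005} solved this problem by averaged stochastic mirror descent. Ganti's algorithm, SMD-AMA, adds random label queries to their method, governed by a parameter $\mu\in[0,1)$. Theorem~1 of \citet{ganti2015} asserts that, with the tuning $\beta_0=\beta_0^\star$, the expected excess risk after $T$ rounds is at most $B_T$, where
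\begin{equation}
\label{eqn:constants}
\beta_0^\star=\sqrt{\frac{L_\phi^2}{2\log(M)\sqrt{2^{\mu+1}}(1+\mu)}},
\qquad
B_T=2\sqrt{T^{\mu-1}}\sqrt{\frac{L_\phi^2\sqrt{2^{\mu-1}}\log(M)}{1+\mu}}.
\end{equation}
The last step of that proof contains an arithmetic slip. The two terms being added are estimated by $B_T/2$ and $B_T$, so the argument establishes the bound $\frac32B_T$.

\textbf{Contributions.} We give a short proof of the bound $(1+2^{-(3+\mu)/2})B_T$, for the same algorithm, tuning and hypotheses. The whole proof consists of Section~\ref{sec:proof} and Appendix~\ref{app:lemma}, and it quotes no result from mirror descent or online learning. We do not prove the bound $B_T$ for all convex losses, because it is false. Two separate propositions deal with this constant: one gives a counterexample, and the other proves the bound $B_T$ for the two losses that Ganti suggests for SMD-AMA.

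Section~\ref{sec:weights} explains the idea, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:risk} contains the results. Section~\ref{sec:related} compares our argument with the shortest earlier one that we know, due to \citet{cz2010}.

\section{A brief introduction to exponential weights}
\label{sec:weights}
Given scores $r\in\bbR^M$ and a temperature $\beta>0$, the exponential weights are $\theta_j\propto e^{r_j/\beta}$. At a fixed temperature they are analyzed by following the total weight $\sum_je^{r_j/\beta}$. In SMD-AMA the temperature rises in every round. This lowers some terms of the sum and raises others, and one usually needs an inequality between power means to control the net effect. We follow the sum of the \emph{integrals} of the weights instead:
\begin{equation}
\label{eqn:psi}
\Psi_\beta(r)=\sum_{j=1}^M\int_0^{r_j}e^{s/\beta}\,\mathrm ds
=\beta\Bigl(\sum_{j=1}^Me^{r_j/\beta}-M\Bigr).
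\end{equation}
None of these integrals increases with $\beta$, whatever the sign of $r_j$. The changing temperature therefore needs no estimate.

\section{Algorithm Design}
\label{sec:alg}
SMD-AMA starts from $\xi_0=0$ and the uniform vector $\theta_0\in\Delta_M$. Its parameters are $\mu\in[0,1)$ and $\beta_0>0$, and its temperatures are $\beta_t=\beta_0(t+1)^{(1+\mu)/2}$. Round $t$ has three steps.
\begin{enumerate}
\item On seeing $x_t$, compute $z_t=\la\theta_{t-1},b(x_t)\ra$ and, from it, an estimate $p_t^+\in[0,1]$ of the chance that $y_t=1$.
\item Ask for $y_t$ with probability $p_t=4p_t^+(1-p_t^+)(1-t^{-\mu})+t^{-\mu}$. Let $Q_t\in\{0,1\}$ indicate a query.
\item Set
\[
c_t=\frac{Q_t}{p_t}\,y_tL'(y_tz_t),\qquad g_t=c_tb(x_t),\qquad
\xi_t=\xi_{t-1}+g_t,\qquad
\theta_{t,j}=\frac{e^{-\xi_{t,j}/\beta_t}}{\sum_ke^{-\xi_{t,k}/\beta_t}}.
\]
\end{enumerate}
The choice of $p_t^+$ plays no role below, since we use only $t^{-\mu}\leq p_t\leq1$. As in the original paper, the stream is i.i.d.\ and the decision to query does not depend on the unseen label.
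\begin{assumption}
\label{ass:stream}
The pair $(x_t,y_t)$ has law $P$ and is independent of the earlier rounds. Given this pair and the earlier rounds, $Q_t$ equals $1$ with probability $p_t$.
\end{assumption}

\textbf{The returned aggregate.} Ganti's proof concerns the average $\hat\theta_T=\frac1T\sum_{t=1}^T\theta_{t-1}$, whereas the pseudocode there returns $\tilde\theta_T=\frac1T\sum_{t=1}^T\theta_t$. We treat both.

\section{Excess Risk analysis}
\label{sec:risk}
\begin{thm}
\label{thm:main}
For all $\mu\in[0,1)$, $\beta_0>0$, $T\geq1$ and $\theta\in\Delta_M$,
\begin{equation}
\label{eqn:main}
\bbE R(\hat\theta_T)-R(\theta)\leq\left(\beta_0\log(M)+\frac{L_\phi^2}{(1+\mu)\beta_0}\right)\sqrt{T^{\mu-1}}.
\end{equation}
For $\beta_0=\beta_0^\star$, the right side equals $(1+2^{-(3+\mu)/2})B_T$. The bound holds for $\tilde\theta_T$ after multiplication by $(1+1/T)^{(1+\mu)/2}$.
\end{thm}

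\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
Convexity of $L$ gives
\[
\frac{Q_t}{p_t}\bigl[L(y_tz_t)-L(y_t\la\theta,b(x_t)\ra)\bigr]\leq\la g_t,\theta_{t-1}-\theta\ra.
\]
By Assumption~\ref{ass:stream}, the left side has expectation $\bbE R(\theta_{t-1})-R(\theta)$, and $\bbE c_t^2\leq L_\phi^2\,\bbE[1/p_t]\leq L_\phi^2t^\mu$. Summing over $t$ and applying Lemma~\ref{lem:regret}, which is proved in Appendix~\ref{app:lemma}, we obtain
\begin{equation}
\label{eqn:sum}
\begin{split}
\sum_{t=1}^T\bigl[\bbE R(\theta_{t-1})-R(\theta)\bigr]
&\leq\beta_{T-1}\log(M)+\sum_{t=1}^T\frac{\bbE c_t^2}{2\beta_{t-1}}\\
&\leq\left(\beta_0\log(M)+\frac{L_\phi^2}{(1+\mu)\beta_0}\right)T^{(1+\mu)/2}.
\end{split}
\end{equation}
The last step uses $\sum_{t=1}^Tt^{(\mu-1)/2}\leq\int_0^Ts^{(\mu-1)/2}\,\mathrm ds$. Since $R$ is convex, dividing by $T$ proves \eqref{eqn:main}. By \eqref{eqn:constants}, its two terms at $\beta_0=\beta_0^\star$ are $2^{-(3+\mu)/2}B_T$ and $B_T$.

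For $\tilde\theta_T$, it is enough to consider a minimizer $\theta$ of $R$. Use \eqref{eqn:sum} with $T+1$ rounds, drop the nonnegative first summand, and divide by $T$.\qed

\subsection{The original constant}
The following results are proved in Appendix~\ref{app:constant}. Theorem~\ref{thm:main} does not depend on them. The first shows that the extra factor cannot be removed in general, and that at $\mu=0$ it cannot even be reduced.
\begin{prop}
\label{prop:lower}
Let $\mu=0$ and $\beta_0=\beta_0^\star$. For every $C<1+2^{-3/2}$ there exist $M$, $T$, classifiers $b$, a distribution $P$ and a convex loss with $L_\phi=1$ for which both $\hat\theta_T$ and $\tilde\theta_T$ have expected excess risk greater than $CB_T$.
\end{prop}
\begin{prop}
\label{prop:original}
Let $L(m)=(1-m)^2$ or $L(m)=e^{-m}$, and let $\beta_0=\beta_0^\star$. Then $\bbE R(\hat\theta_T)\leq R(\theta)+B_T$ for all $\mu\in[0,1)$, $T\geq1$ and $\theta\in\Delta_M$. The same holds for $\tilde\theta_T$ when $T\geq50$.
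\end{prop}

\section{Related Work}
\label{sec:related}
The inequality in Lemma~\ref{lem:regret} is known, and what we simplify is its proof. \citet{ganti2015} follows \citet{juditsky2005}, using the Fenchel dual of the entropy, the passage from strong convexity to a Lipschitz dual gradient, and an integral expansion in $\bbR^M$. The usual follow-the-regularized-leader proof \citep{orabona2019} also rests on strong convexity of the entropy, that is, on Pinsker's inequality. We need none of these tools.

The closest argument is that of \citet{cz2010}, presented on its own by \citet{chernov2010}. From it we take the compensated regrets $r_{t,j}$ and the goal of bounding the sum of their exponentials by $M$. That proof raises auxiliary weights to the power given by the ratio of successive learning rates, and applies Jensen's inequality across the experts. It then uses an induction hypothesis to compare these weights with the algorithm's, and invokes Hoeffding's lemma. With the potential \eqref{eqn:psi}, the fractional powers, Jensen's inequality and the comparison of weights are replaced by one termwise observation. What remains is the two-point case of the calculation of \citet{hoeffding1963}, which we carry out through the identity $f''=f$. Their proof is already short, so the saving over it is smaller than the saving over the mirror descent proof. The function $\beta(e^{r/\beta}-1)$ is itself familiar as the conjugate of the unnormalized entropy, and a related expression appears in the potential of \citet{koolen2015}.

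Section~\ref{sec:proof} is the standard online-to-batch conversion \citep{cesa2004}, combined, as in Ganti's paper, with the importance weights of \citet{beygelzimer2009}. Our counterexample is an i.i.d.\ analogue of the ``looping'' and ``straight-line'' adversaries of \citet{gravin2017}. Proposition~\ref{prop:original} uses the inequality of \citet{kearns1998}, proved rigorously by \citet{berend2013}. We derive it from the tangent bound of \citet{jaakkola2000}.

\section{Conclusions and Discussions}
The analysis of SMD-AMA reduces to the fact that $\Psi$ increases neither when a point is processed nor when the temperature rises. The resulting constant is better than the one given by the original proof, and is optimal at $\mu=0$.

\textbf{The role of the query rule.} Like the original analysis, ours uses only the lower bound $p_t\geq t^{-\mu}$. For $\mu>0$ a particular choice of $p_t^+$ may allow a smaller constant, and we make no claim of optimality there.

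\appendix
\section{Excess Risk Bounds}
\label{app:lemma}
\begin{lemma}
\label{lem:regret}
On every run of SMD-AMA, for all $T\geq1$ and $\theta\in\Delta_M$,
\[
\sum_{t=1}^T\la g_t,\theta_{t-1}-\theta\ra\leq\beta_{T-1}\log(M)+\sum_{t=1}^T\frac{c_t^2}{2\beta_{t-1}}.
\]
\end{lemma}
\begin{proof}
Put $r_0=0$ and
\[
r_{t,j}=r_{t-1,j}+c_t\bigl(z_t-b_j(x_t)\bigr)-\frac{c_t^2}{2\beta_{t-1}}.
\]
The claim reads $\la\theta,r_T\ra\leq\beta_{T-1}\log(M)$. Since $r_{t,j}+\xi_{t,j}$ does not depend on $j$, we have $\theta_{t,j}\propto e^{r_{t,j}/\beta_t}$.

\emph{Processing a point does not increase $\Psi$.} Let $f(u)=\sum_j\theta_{t-1,j}e^{-ub_j(x_t)}$, so that $f(0)=1$ and $f'(0)=-z_t$. As $b_j^2=1$, we have $f''=f$, and so $(\log f)''=1-(f'/f)^2\leq1$. Hence $\log f(u)\leq-uz_t+u^2/2$ for all real $u$. With $\beta=\beta_{t-1}$ and $u=c_t/\beta$, this says
\[
\frac{\sum_je^{r_{t,j}/\beta}}{\sum_je^{r_{t-1,j}/\beta}}=f(u)\,e^{uz_t-u^2/2}\leq1.
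\]

\emph{Raising the temperature does not increase $\Psi$.} Raising $\beta$ lowers $e^{s/\beta}$ for $s>0$ and raises it for $s<0$. In both cases the oriented integral $\int_0^{r_j}e^{s/\beta}\,\mathrm ds$ goes down.

Therefore
\[
0=\Psi_{\beta_0}(r_0)\geq\Psi_{\beta_0}(r_1)\geq\Psi_{\beta_1}(r_1)\geq\dots\geq\Psi_{\beta_{T-1}}(r_T).
\]
By \eqref{eqn:psi}, $e^{r_{T,j}/\beta_{T-1}}\leq M$ for every $j$, which gives the claim.
\end{proof}

\section{The Original Constant}
\label{app:constant}
\subsection{Proof of Proposition~\ref{prop:lower}}
Fix $n\geq3$ and let $M=2n$. We take $T$ large, and implied constants depend only on $n$. Since $\mu=0$, every label is queried. Put $\eta=1/\beta_0^\star=2^{3/4}\sqrt{\log(M)}$ and $\eta_t=1/\beta_{t-1}=\eta/\sqrt t$, and note that $B_T=\eta/\sqrt T$.

\textbf{The instance.} Let $L(m)=|m-\gamma|$ with any $\gamma\in(0,1/T]$. Let $\mathcal X=\{0,1,2\}$, with all labels equal to $+1$. The points $1$ and $2$ each have probability
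\[
q=\frac{\log(n/\log n)}{2\eta\sqrt T}.
\]
Index the classifiers by $(i,k)\in\{-1,+1\}\times\{1,\dots,n\}$. Set $b_{i,k}(0)=i$. For $x\in\{1,2\}$, set $b_{i,k}(x)=+1$ if $k=x$, and $b_{i,k}(x)=-1$ otherwise. (Classifiers that coincide can be made distinct on extra points of probability zero.) The uniform mixture of the four classifiers with $k\leq2$ has margin $0$ at all three points, so $\min R\leq\gamma\leq1/T$.

Let $S_t(x)$ be the sum of $-L'(z_s)$ over the rounds $s<t$ with $x_s=x$, and put $S_t(k)=0$ for $k\geq3$. The weights factor as
\begin{equation}
\label{eqn:factor}
\theta_{t-1,(i,k)}\propto e^{i\eta_tS_t(0)}\,e^{2\eta_tS_t(k)}.
\end{equation}

\textbf{The frequent point.} By \eqref{eqn:factor}, the margin of $\theta_{t-1}$ at $0$ is $\tanh(\eta_tS_t(0))$. For large $T$ we have $0<\gamma<\tanh\eta_t$ for all $t\leq T$. Successive visits to $0$ therefore move $S_t(0)$ from $0$ to $1$ and back. So $S_t(0)$ is the parity of the number of earlier visits, and it equals $1$ with probability $\frac12(1-(4q-1)^{t-1})$. Hence
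\[
\bbE\la\hat\theta_T,b(0)\ra=\frac1{2T}\sum_{t=1}^T\bigl(1-(4q-1)^{t-1}\bigr)\tanh\eta_t=\frac{\eta}{\sqrt T}+O(1/T).
\]
Here $\sum_t\tanh\eta_t=2\eta\sqrt T+O(1)$ because $|\tanh u-u|\leq|u|^3/3$. For $q<1/4$ the remaining sum alternates with terms of decreasing size, so it lies in $[0,1]$. Since $L(m)\geq m-\gamma$, the point $0$ contributes at least $(1-2q)(B_T-O(1/T))=B_T-O(1/T)$ to $\bbE R(\hat\theta_T)$.

\textbf{The rare points.} Fix $x\in\{1,2\}$, and let $w_t$ be the mass that $\theta_{t-1}$ gives to the classifiers with $k=x$. By \eqref{eqn:factor}, $w_t\leq e^{2\eta_tS_t(x)}/(n-2)$. Also, $S_t(x)$ is at most the number of earlier visits to $x$, which is binomial with parameters $t-1$ and $q$. Since $t(e^{2\eta_t}-1)=2\eta\sqrt t+O(1)$, uniformly for $t\leq T$ we get
\[
\bbE w_t\leq\frac{\exp\bigl(qt(e^{2\eta_t}-1)\bigr)}{n-2}\leq\rho+O(T^{-1/2}),
\qquad\text{where }\rho=\frac{n}{(n-2)\log n}.
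\]
The margin of $\theta_{t-1}$ at $x$ is $2w_t-1$, and $L(m)\geq-m$. Averaging over $t$, the two rare points together contribute at least $2q(1-2\rho)-O(1/T)$ to $\bbE R(\hat\theta_T)$.

Adding the contributions and using $\eta^2=2^{3/2}\log(2n)$, we find
\[
\liminf_{T\to\infty}\frac{\bbE R(\hat\theta_T)-\min R}{B_T}\geq1+2^{-3/2}(1-2\rho)\frac{\log(n/\log n)}{\log(2n)}.
\]
The right side tends to $1+2^{-3/2}$ as $n\to\infty$. Finally, $|R(\tilde\theta_T)-R(\hat\theta_T)|\leq\|\theta_T-\theta_0\|_1/T\leq2/T$, so the same conclusion holds for $\tilde\theta_T$.\qed

\subsection{Proof of Proposition~\ref{prop:original}}
We sharpen the estimate of $f$ in Lemma~\ref{lem:regret}. If $|z_t|<1$, write $z_t=\tanh v$ and put $\sigma_t=(\tanh v)/v$, with $\sigma_t=1$ at $v=0$. Then $f(u)=\cosh u-z_t\sinh u=\cosh(v-u)/\cosh v$. The function $a\mapsto\log\cosh\sqrt a$ is concave on $[0,\infty)$, because its derivative $\tanh(\sqrt a)/(2\sqrt a)$ decreases. Its tangent at $a=v^2$ gives
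\[
\log f(u)\leq\frac{\sigma_t}2\bigl((v-u)^2-v^2\bigr)=-uz_t+\frac{\sigma_tu^2}2.
\]
If $|z_t|=1$, then $\log f(u)=-uz_t$ and we put $\sigma_t=0$. Thus Lemma~\ref{lem:regret} holds, with the same proof, when $c_t^2$ is replaced by $\sigma_tc_t^2$ throughout.

Next, $\sigma_t(1+z_t^2)\leq5/4$. Indeed, for $w=z_t^2<1$ the series for $\operatorname{artanh}$ gives $1/\sigma_t\geq1+w/3+w^2/5+w^3/7$, and so
\[
\frac1{\sigma_t}-\frac45(1+w)\geq\frac{(1-w)^2}5+\frac{w^3}7-\frac w{15}
\geq w\left(\frac{(1-w)^2}5+\frac{w^2}7-\frac1{15}\right)\geq0.
\]
The last step holds because $(1-w)^2/5+w^2/7\geq1/12$ by the Cauchy--Schwarz inequality.

Both losses satisfy $|L'(m)|\leq L_\phi(1+|m|)/2$ on $[-1,1]$. For the squared loss this follows from $L_\phi\geq4$. For the exponential loss it follows from $L_\phi\geq e$ and $e^{s-1}\leq(1+s)/2$ on $[0,1]$, which holds at the endpoints and hence throughout by convexity. Therefore $L'(m)^2\leq L_\phi^2(1+m^2)/2$, and so $\bbE[\sigma_tc_t^2]\leq\frac58L_\phi^2t^\mu$. The calculation in Section~\ref{sec:proof} now gives
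\[
\bbE R(\hat\theta_T)-R(\theta)\leq\left(2^{-(3+\mu)/2}+\frac58\right)B_T<0.98\,B_T.
\]
For $\tilde\theta_T$ and $T\geq50$, the additional factor is at most $1.02$, and $0.98\cdot1.02<1$.\qed

\end{document}
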